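# On the Exact Risk of Random Features Models Trained with Multi-Pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the test error of random features (RF) regression trained by multi-pass stochastic gradient descent (SGD) with random reshuffling, without a model for the data. For bounded features, the expected risk after $K$ passes over $n$ samples is given by three deterministic Volterra equations, up to an error controlled by the fourth moment constant $\kappa$ of the features. We need no independent coordinates, no concentration of quadratic forms and no condition on the covariance spectrum. The step-size may be constant, and $K$ may grow polynomially in $n$. For a well-specified target of bounded norm, the equations are exact when $\kappa\le n^{1-\varepsilon}$, and they can fail when $\kappa=n/4$. They produce the double descent peak. They also show that $K$ passes are sensitive to feature moments of order $4K$, so no Gaussian equivalent model describes SGD in this generality.

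## 1 Introduction

The RF model [2] is the standard testing ground for double descent [3]. Its test error is known exactly for closed-form estimators under Gaussian, spherical or concentrated data [4, 5, 6]. Liu, Suykens and Cevher [1] asked what can be said when the model is trained by SGD and the data satisfy only the fourth moment condition of stochastic approximation [8, 9]. They gave upper bounds for one pass, and left lower bounds and multiple passes open.

Both gaps matter for double descent. An upper bound does not determine the shape of a curve, and interpolation requires revisiting the data. The existing exact theories of multi-pass SGD [11, 12] do not close these gaps. They treat all samples as having the same leverage, which the fourth moment condition does not imply. We make three contributions.

First, we derive closed equations for the response, mean and covariance of the iterates, in which every sample keeps its own time-dependent leverage. They have a unique solution for every distribution with bounded features.

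Second, we prove that these equations give the expected risk, with a non-asymptotic error that is polynomial in $K$ and logarithmic in the width. The result covers misspecified targets and covariance eigenvalues of order one, such as the top eigenvalue of ReLU features. In the well-specified case, the admissible growth of $\kappa$ is optimal up to $n^\varepsilon$.

Third, we analyze the equations for scale mixtures. There they have a peak at the interpolation threshold, and matching $4K-1$ moments of the features does not determine the risk.

## 2 Related work and problem setting

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For width $m$ and step-sizes $\gamma_k$, put
$$L=K\log(3m)/\min_k\gamma_k .$$
We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$. We write $Y\prec a$ if $\|Y\|_p\le C_{p,\varepsilon}n^\varepsilon L^Ca$ for all $p\ge1$ and $\varepsilon>0$, with $C$ absolute, uniformly in the parameters of $Y$. This relation is preserved by products and by averages over parameters.

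### 2.1 Related work

**Exact dynamics:** Paquette et al. [11] solve least-squares SGD with replacement over a bounded number of passes. They require a data matrix of bounded norm whose Gram resolvent has an asymptotically constant diagonal. Rigorous dynamical mean-field theory [12, 13, 14, 15] allows general losses, but starts from Gaussian data or independent coordinates. The closest result is that of Fan and Wang [12], for isotropic data and a bounded number of passes. Gradient flow and data reuse in RF models are studied in [16, 17, 19], and shuffling for least squares in [18].

**Stochastic approximation:** Moment conditions yield dimension-free risk bounds for one pass [1, 8, 9], and there are bounds for several passes [10]. These identify the risk at best up to constant factors.

**Beyond constant leverage:** Resolvent approximations usually assume concentration of quadratic forms [6, 7]. Static equations with sample-dependent leverage appear for elliptical and heterogeneous data [20, 21], in replica calculations [22], and for row sampling [23]. Our response equation is a two-time counterpart of these.

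### 2.2 Problem setting

**RF regression:** Let $(x_i,y_i)_{i\le n}$, $n\ge2$, be i.i.d. with law $\rho$. Let $\varphi(x)=\sigma(Wx/\sqrt d)/\sqrt m$ with $W\in\mathbb R^{m\times d}$. We condition on $W$, and Theorem 1 holds equally for any other fixed feature map. Put
$$\Sigma=\mathbb E\varphi\varphi^\top,\qquad \|v\|_\Sigma^2=\langle v,\Sigma v\rangle,\qquad \mathcal E(\theta)=\mathbb E_\rho(y-\langle\theta,\varphi\rangle)^2 .$$

**SGD with averaging:** Pass $k\le K$ uses a fresh uniform permutation $\pi_k$. Start from $\theta_{1,0}=0$, set $\theta_{k+1,0}=\theta_{k,n}$, and update
$$\theta_{k,j}=\theta_{k,j-1}+\gamma_k\big(y_i-\langle\theta_{k,j-1},\varphi(x_i)\rangle\big)\varphi(x_i),\qquad i=\pi_k(j).\tag{1}$$
The output is $\bar\theta=\sum_k\frac{\lambda_k}{n+1}\sum_{j=0}^n\theta_{k,j}$ for a probability vector $\lambda$. This includes full and tail averaging.

## 3 Main results

### 3.1 Assumptions

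**Assumption 1 (normalization).** $\|\varphi\|\le1$ almost surely, $\mathbb Ey^4\le1$, and $0<\gamma_k\le1$.

Bounded features and labels with four moments reduce to this by rescaling. Let $\|v\|_n^2=\|v\|_\Sigma^2+\|v\|^2/n$. The *fourth moment constant* is the least $\kappa\ge1$ such that
$$\mathbb E\langle v,\varphi\rangle^4\le\kappa\|v\|_n^4\qquad\text{for all }v\in\mathbb R^m.\tag{2}$$

**Remark:** One always has $\kappa\le n$, because $\mathbb E\langle v,\varphi\rangle^4\le\|v\|^2\|v\|_\Sigma^2\le\frac n4\|v\|_n^4$. The fourth moment condition of [1], read at fixed $W$, gives $\kappa=O(1)$.

**Proposition 1.**

(i) Suppose $W$ is standard Gaussian, $\sigma$ is Lipschitz, and $d/n,m/n\in[c,C]$. Suppose $\|x\|^2\le Cd$ and $\mathbb E\langle u,x\rangle^4\le C$ for unit $u$. Suppose $h(x)=\mathbb E_{G\sim N(0,1)}\sigma(G\|x\|/\sqrt d)$ satisfies $\mathbb Eh^4\le C(\mathbb Eh^2)^2$. Then $\varphi$ and $\kappa$ are bounded by constants with probability at least $1-2e^{-m}$ over $W$.

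(ii) Suppose $\sigma$ is a polynomial of degree $q$ and $x$ is a mixture of log-concave laws with weights at least $p$. Then $\kappa\le C_q/p$ for all $W,d,m,n$.

(iii) Suppose $\varphi$ is $\ell$-Lipschitz and $x$ is a mixture, with weights at least $p$, of laws with Poincaré constant $C_P$. Then $\kappa\le1/p+nC_P\ell^2$.

The condition on $h$ holds for odd $\sigma$, for data of constant norm, and for ReLU if $\mathbb E\|x\|^2\ge cd$. The next assumption is optional and only improves the rate.

**Assumption 2 (well-specified model).** $y=\langle\theta^*,\varphi\rangle+z$, where $\|\theta^*\|\le1$, $\mathbb E[z\mid x]=0$ and $\mathbb E[z^2\mid x]\le1$.

### 3.2 Properties of the response operator

We measure time in passes. A *mark* is $\xi=(x,y,\tau_1,\dots,\tau_K)$, where $(x,y)\sim\rho$ and the visit times $\tau_k\sim\mathrm{Unif}(k-1,k)$ are all independent. Processing the visits of $n$ independent marks in time order is exactly (1). Let $\nu$ be $n$ times the law of a mark. Put $a_k=\sqrt{\gamma_k}\,\varphi(x)$ and $b=(\sqrt{\gamma_k}\,y)_{k\le K}$.

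Square brackets denote evaluation along a mark. For a path $v:[0,K]\to\mathbb R^m$ and a kernel $Z(t,s)\in\mathbb R^{m\times m}$:

- $v[\xi]\in\mathbb R^K$ has entries $\langle a_k,v(\tau_k)\rangle$.
- $Z[t,\xi]$ has columns $Z(t,\tau_k)a_k$, and $Z[\xi,s]$ has rows $a_k^\top Z(\tau_k,s)$.
- $Z[\xi,\xi']\in\mathbb R^{K\times K}$ has entries $\langle a_k,Z(\tau_k,\tau'_l)a'_l\rangle$.

A kernel is *causal* if it vanishes for $t\le s$. Let $\Theta(t,s)=\mathbf 1\{t>s\}I$. The response $R$, mean $\mu$ and covariance $V$ are defined by
$$R(t,s)=\Theta(t,s)-\int\Theta[t,\xi]\,\bar T(\xi)\,R[\xi,s]\,d\nu(\xi),\qquad \bar T(\xi)=(I+R[\xi,\xi])^{-1},\tag{3}$$
$$\mu(t)=\int R[t,\xi]\,\bar T\,b\,d\nu(\xi),\qquad \bar e(\xi)=b-\mu[\xi],\tag{4}$$
$$V(t,s)=\int R[t,\xi]\,\bar T\big(\bar e\bar e^\top+V[\xi,\xi]\big)\bar T^\top R[s,\xi]^\top d\nu(\xi).\tag{5}$$

The matrix $\bar T(\xi)$ converts the held-out residuals of a sample into its training residuals. It depends on $x$ through the leverages $\langle\varphi,R(\tau_k,\tau_l)\varphi\rangle$. For one pass, $\bar T=1$ and $R(t,s)=e^{-n\gamma_1(t-s)\Sigma}$ for $t>s$.

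**Lemma 1.** Under Assumption 1, equations (3)–(5) have a unique bounded solution with $R$ causal, and $\|R(t,s)\|\le1$. Put $\bar N(\xi)=2I+R[\xi,\xi]+R[\xi,\xi]^\top$ and $g=1/(2K+2)$. Then $I\preceq\bar N\preceq I/g$, and for every mark $\eta$,
$$\int R[\xi,\eta]^\top(\bar T+\bar T^\top)(\xi)\,R[\xi,\eta]\,d\nu(\xi)\preceq\bar N(\eta)-I\preceq(1-g)\bar N(\eta).\tag{6}$$

### 3.3 Results for the risk

Put $\lambda(t)=\lambda_{\lceil t\rceil}$, $\bar\mu=\int\lambda(t)\mu(t)\,dt$ and $\bar V=\iint\lambda(t)\lambda(s)V(t,s)\,dt\,ds$.

**Theorem 1 (exact risk).** Let Assumption 1 hold. Put $\omega=(\kappa^3/n)^{1/8}$, or $\omega=(\kappa/n)^{1/4}$ if Assumption 2 also holds, and suppose $\omega\le1$. There is an absolute constant $C$ such that, for every $\varepsilon>0$,
$$\big|\,\mathbb E\,\mathcal E(\bar\theta)-\mathcal E(\bar\mu)-\operatorname{Tr}(\Sigma\bar V)\,\big|\le C_\varepsilon n^\varepsilon L^C\omega .$$
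The same bound holds for $\|\mathbb E\bar\theta-\bar\mu\|_\Sigma$. For every pass $k$, it also holds for
$$\Big|\frac1{n+1}\sum_{j=0}^n\mathbb E\,\mathcal E(\theta_{k,j})-\int_{k-1}^k\big[\mathcal E(\mu(t))+\operatorname{Tr}(\Sigma V(t,t))\big]dt\Big| .$$

**Remark:** The expectation is over the sample and the permutations. Thus $\mathcal E(\bar\mu)-\min\mathcal E$ is the bias and $\operatorname{Tr}(\Sigma\bar V)$ is the variance. For bounded $\kappa$, the error vanishes as long as $K$, $\log m$ and $1/\min_k\gamma_k$ are at most a small absolute power of $n$. This includes $m=n$.

We next specialize to $\varphi=\sqrt\varrho\,u$, where $u$ is uniform on the unit sphere of $\mathbb R^m$, $\varrho\in[\varrho_0,1]$ with $\varrho_0>0$, and $y$ is a uniform sign. All three are independent. Take $\gamma_k=\gamma$ and $\lambda_k=1/K$. Then $\mu=0$, and $R,V$ are scalar kernels that depend on $(n,m)$ only through $\alpha=n/m$. By Theorem 1, $\mathcal V_K(\alpha)=\operatorname{Tr}(\Sigma\bar V)$ is the limiting excess risk.

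**Theorem 2 (double descent, non-universality and sharpness).**

(i) There are $c,C,K_0>0$, depending only on $\gamma$ and $\varrho_0$, such that for $K\ge K_0$ and $\alpha=n/m\in[1/2,2]$,
$$c\min\{\sqrt K,|1-\alpha|^{-1}\}\le\mathcal V_K(\alpha)\le C\min\{\sqrt K,|1-\alpha|^{-1}\}.$$

(ii) Fix $\alpha$, $K\ge2$ and a sufficiently small $\gamma$. There are two laws of $\varrho$ for which all moments of $\varphi$ of order at most $4K-1$ agree, but $\mathcal V_K(\alpha)$ differs.

(iii) There are a fixed $K$ and distributions satisfying Assumptions 1 and 2, with $m=n$, $\gamma_k=1$ and $\kappa=n/4$, for which the error in Theorem 1 is at least $1$ for all $n\ge4$.

**Remark:** Square-root growth at the threshold is familiar from gradient flow [19]. Part (i) shows that (3)–(5) capture it.

## 4 Proof outline and discussion

### 4.1 Proof outline

**Response:** Let $J(t,s)$ be the random propagator of SGD. A newly added sample $\xi$ has training residuals exactly $T(\xi)e(\xi)$. Here $e(\xi)$ contains its held-out residuals and $T=(I+J[\xi,\xi])^{-1}$. We show that $J[\xi,\xi]$ concentrates over the *other* samples, which requires no concentration in $x$. The fluctuations come from loops $\xi\to\eta\to\xi$ through a second sample, whose total weight is of order $\kappa/n$. Inequality (6) then identifies $T$ with $\bar T$.

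**Bias and variance:** Up to a small remainder, $\theta-\mu$ is a compensated sum over the samples. Its second moment has a diagonal part, which gives (5), and a cross part, which again consists of loops. Inequality (6) shows that solving (5) amplifies errors only polynomially.

### 4.2 Discussion on techniques

Adding one sample is the cavity method; see [15] for a rigorous dynamical version. The pathwise energy inequality for SGD is the $H^\infty$ bound of Hassibi, Sayed and Kailath [24]. Inequality (6) plays the role of the Ward identity for matrix Dyson equations [25]. It replaces Grönwall's inequality, which would lose a factor exponential in $K$.

The main obstacle is that features need not be nearly orthogonal. If $\Sigma$ has an eigenvalue of order one, consecutive updates interact at order one. However, a loop in a causal system must use two different visits of one of its two samples. Reshuffling makes these two times independent, and averaging over them makes the loop small.

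## 5 Conclusion

The fourth moment condition determines the risk of multi-pass SGD exactly, provided each sample keeps its own leverage. Our result concerns the squared loss, expected risk and additive error. It is conditional on the feature map, and the exponents in the rate are probably not optimal. General losses and the last iterate are not treated.

---

Appendices A and B prove Proposition 1 and Lemma 1. Appendix C collects preliminaries, and Appendix D identifies the response. Appendices E and F prove the two theorems.

For a path $v$, put $|||v|||^2=\int_0^K\|v(t)\|_\Sigma^2\,dt$. We often use
$$\int\|v[\xi]\|^2d\nu\le n|||v|||^2\lesssim\int\|v[\xi]\|^2d\nu .$$

## A Proof of Proposition 1

(i) The bound on $\varphi$ follows from $\|W\|=O(\sqrt m+\sqrt d)$. Write $\sqrt m\,\varphi=h(x)\mathbf 1+\psi(x)$, and put $f(v,W)=\|\langle v,\psi\rangle\|_{L^4(\rho)}$ for unit $v$.

For fixed $x$, the $\psi_j$ are independent, centered and sub-Gaussian in $W$. Hence $\mathbb E_Wf=O(1)$. Changing the rows of $W$ by $\Delta_j$ changes $f$ by at most a constant times
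$$d^{-1/2}\sum_j|v_j|\,\|\langle\Delta_j,x\rangle\|_{L^4(\rho)}=O(d^{-1/2}\|\Delta\|_F).$$
Gaussian concentration and a $1/2$-net of size $5^m$ give $\sup_vf=O(1)$ with probability $1-e^{-m}$. The hypothesis on $h$ and two triangle inequalities give $\|\langle v,\varphi\rangle\|_{L^4(\rho)}=O(\|v\|_\Sigma+\|v\|/\sqrt m)$.

(ii) Let $f=\langle v,\varphi\rangle$. In each component, $\mathbb E_if^4\le C_q(\mathbb E_if^2)^2$ by [26]. Also $\sum_ip_i(\mathbb E_if^2)^2\le(\mathbb Ef^2)^2/p$.

(iii) Poincaré's inequality for $f^2$ gives $\mathbb E_if^4\le(\mathbb E_if^2)^2+4C_P\ell^2\|v\|^2\mathbb E_if^2$. Sum over the components and use $4\|v\|^2\|v\|_\Sigma^2\le n\|v\|_n^4$. ∎

## B Results on the response operator

**Proof of Lemma 1.** Call a measurable field $S(\xi)$ of $K\times K$ matrices *admissible* if it is lower triangular, $\|S\|\le2$ and $S+S^\top\succeq0$. If $U$ is strictly lower triangular and $N=2I+U+U^\top\succeq I$, then $S=(I+U)^{-1}$ is admissible, and
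$$S+S^\top=S^\top NS=SNS^\top.\tag{7}$$

For admissible $S$ and a finite $\mathbb R^m$-valued measure $f$, consider
$$v(t)=f([0,t))-\int\Theta[t,\xi]\,S(\xi)\,v[\xi]\,d\nu .$$
By triangularity, the integral is bounded by $c\int_0^t\sup_{s\le u}\|v(s)\|\,du$, where $c=c(n,K)$. So the Neumann series converges. The unique bounded solution is $v=R_Sf:=\int R_S(\cdot,s)f(ds)$, where the causal kernel $R_S$ solves (3) with $S$ in place of $\bar T$.

The series also gives $R_S=\Theta-\int R_S[\cdot,\xi]S\,\Theta[\xi,\cdot]\,d\nu$. Thus the transposed kernel solves an equation of the same form in reversed time, with $S^\top$.

The integral term is absolutely continuous in $t$, so the chain rule gives
$$\|v(t)\|^2=2\int_{[0,t)}\langle v,df\rangle+\sum_{s<t}\|f(\{s\})\|^2-2\int\sum_{k:\tau_k<t}v[\xi]_k\,(Sv[\xi])_k\,d\nu.\tag{8}$$
The last integrand is the quadratic form of a leading principal submatrix of $S$, so it is nonnegative. Taking one atom for $f$ gives $\|R_S\|\le1$.

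Now take atoms $c_la_l(\eta)$ at the times $\tau_l(\eta)$, and $t=K$. This gives
$$\int R_S[\xi,\eta]^\top(S+S^\top)R_S[\xi,\eta]\,d\nu(\xi)\preceq I+R_S[\eta,\eta]+R_S[\eta,\eta]^\top .$$
In particular, $(I+R_S[\xi,\xi])^{-1}$ is again admissible.

Iterate this map from $S_0=I$, and let $d_j(t)=\sup_{t'\le t,\,s}\|(R_{S_{j+1}}-R_{S_j})(t',s)\|$. Row $k$ of $S_{j+1}$ is a polynomial in values of $R_{S_j}$ at times at most $\tau_k$. Therefore $d_j(t)\le c\int_0^t(d_{j-1}+d_j)$, and the iteration converges uniformly to a solution of (3). The same estimate gives uniqueness.

The last display gives (6), and $\|R[\xi,\xi]\|\le K$ gives $\bar N\preceq I/g$. Finally, (5) is a linear Volterra equation in $\max(t,s)$, so its Neumann series converges to its unique bounded solution. ∎

We record three consequences. By (7), $\bar T+\bar T^\top\succeq(K+1)^{-2}I$. So (6) and its time reversal give
$$\int\big(\|R[\xi,\eta]\|^2+\|R[\eta,\xi]\|^2\big)d\nu(\xi)\lesssim1,\qquad n|||R[\cdot,\eta]c|||^2\lesssim\|c\|^2.\tag{9}$$

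For $v=\int R[\cdot,\xi]h(\xi)\,d\nu$, the forcing has no atoms. Then (8) gives $(K+1)^{-2}\int\|v[\xi]\|^2d\nu\le2\int\langle v[\xi],h\rangle\,d\nu$, and hence
$$n\,\Big|\Big|\Big|\int R[\cdot,\xi]h(\xi)\,d\nu\Big|\Big|\Big|^2\lesssim\int\|h\|^2d\nu.\tag{10}$$

Uniqueness for the linear equation gives variation of constants:
$$v=\Theta f-\int\Theta[\cdot,\xi]h\,d\nu\quad\Longrightarrow\quad v=Rf+\int R[\cdot,\xi]\big(\bar Tv[\xi]-h\big)d\nu.\tag{11}$$

## C Preliminaries

### C.1 Adding samples

Fix a finite set $X$ of marks. A *run* starts from $v_0$ and, at a visit with vector $a$ and arbitrary label $\beta$, updates $v\leftarrow v+a(\beta-\langle a,v\rangle)$. Since $\|a\|\le1$, this increases $\|v\|^2$ by at most $\beta^2-\langle a,v\rangle^2$. We take paths left-continuous, so
$$\|v(t)\|^2+\sum_{\text{visits }\tau<t}\langle a,v(\tau)\rangle^2\le\|v_0\|^2+\sum_{\text{visits }\tau<t}\beta^2.\tag{12}$$

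Let $\theta(t)$ be the run from $0$ with labels $b$. Let $J$ be the causal kernel given by the ordered product of $I-aa^\top$ over the visits in $(s,t)$. For a further mark $\xi$, put
$$U=J[\xi,\xi],\qquad T=(I+U)^{-1},\qquad e=b-\theta[\xi],\qquad r=Te .$$

The path $J[\cdot,\xi]c$ jumps by $c_la_l$ at $\tau_l$, and its norm does not increase otherwise. Its final squared norm is therefore at most $2c^\top Uc+\|c\|^2$. Thus $2I+U+U^\top\succeq I$ and $\|T\|\le2$.

Let $D_\eta$ denote the change caused by adding $\eta$ to $X$. The added updates change $\theta$ by $J[\cdot,\eta]c$, where the residuals $c$ solve $c=e(\eta)-U(\eta)c$. So they equal $r(\eta)$. The same argument gives
$$D_\eta J=-J[\cdot,\eta]\,T(\eta)\,J[\eta,\cdot].\tag{13}$$

If both $\xi$ and $\eta$ are added, their residuals $r'$ solve $(I+U(\xi))r'(\xi)+J[\xi,\eta]r'(\eta)=e(\xi)$ and the symmetric equation. The jump argument shows that this $2K\times2K$ system also has an inverse of norm at most $2$. Hence
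$$D_\eta r(\xi)=-T(\xi)J[\xi,\eta]r'(\eta),\qquad\|r'(\xi)\|^2+\|r'(\eta)\|^2\le4\big(\|e(\xi)\|^2+\|e(\eta)\|^2\big).\tag{14}$$

### C.2 Poisson samples

Until the last step of Appendix E, $X$ is a Poisson process with intensity $\nu$. For a function $u(\xi,X)$, put
$$\mathcal I(u)=\sum_{\xi\in X}u(\xi,X\setminus\xi)-\int u(\xi,X)\,d\nu .$$
We use the Mecke formula $\mathbb E\,\mathcal I(u)=0$ and the Skorokhod isometry [27]. For a bounded symmetric bilinear form $q$, with $q(v)=q(v,v)$, the latter reads
$$\mathbb Eq(\mathcal I(u))=\mathbb E\int q(u(\xi))\,d\nu+\mathbb E\iint q\big(D_\eta u(\xi),D_\xi u(\eta)\big)\,d\nu\,d\nu.\tag{15}$$
It requires $u$ and $Du$ to be square integrable, which (12) ensures below.

We also use the Poincaré inequality $\operatorname{Var}f\le\mathbb E\int(D_\eta f)^2d\nu$ [27] and, for $p\ge2$,
$$\|f-\mathbb Ef\|_p\le C_p\Big\|\int(D_\eta f)^2d\nu\Big\|_{p/2}^{1/2}+C_p\Big(\mathbb E\int|D_\eta f|^pd\nu\Big)^{1/p}.\tag{16}$$
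To obtain (16), give each point an auxiliary uniform time in $[0,1]$. By [28], $f-\mathbb Ef$ is the compensated integral of the conditional expectation of $D_\eta f$ given the earlier points. Now apply Kunita's inequality [29, Theorem 4.4.23] and Jensen's inequality.

Finally, if $Y\prec1$, $H\ge0$ and $\|H\|_2\lesssim n^2$, then
$$\mathbb E[YH]\prec1+\mathbb EH.\tag{17}$$
Indeed, $\mathbb E[YH]\le\|Y\|_p(\mathbb EH)^{1-2/p}\|H\|_2^{2/p}$, and $p$ may be taken large.

### C.3 Population energy

Consider the filtration containing all inputs and labels and the visits up to time $t$. It may include extra marks with independent visit times. Put
$$Q(v)=n\int_0^K\|v(t)\|_n^2\,dt,\qquad B(v)=\sup_t\|v(t)\|^2+\sum_{\xi\in X}\|v[\xi]\|^2 .$$

**Lemma 2.** There is $\Xi\prec1$ such that every adapted left-continuous path satisfies $\|Q(v)\|_p\lesssim p\|B(v)\|_p+\|\Xi B(v)\|_p$ for all $p\ge1$.

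*Proof.* For $t\in(k-1,k)$, let $A_t$ be the sum of $\varphi\varphi^\top$ over the marks of $X$ with $\tau_k\ge t$. Their number is Poisson with mean $n_t=n(k-t)$.

Split $A_t$ into $j$ i.i.d. compound Poisson pieces $A'$. Since $e^{-\varphi\varphi^\top}\preceq I-(1-e^{-1})\varphi\varphi^\top$, we have $\log\mathbb Ee^{-A'}\preceq-n_t\Sigma/(2j)$ for large $j$. Subadditivity of matrix cumulants [31, Lemma 3.4] gives
$$\mathbb E\operatorname{Tr}\exp(n_t\Sigma/2-A_t)\le m .$$
Thus $\beta_t:=\lambda_{\max}(n_t\Sigma/2-A_t)_+\prec1$, and
$$\frac n2\|v(t)\|_\Sigma^2\le\frac{\langle v(t),A_tv(t)\rangle+\beta_t\|v(t)\|^2}{k-t}.$$

The increasing process $\sum_{\text{visits}}\langle a,v(\tau)\rangle^2$ has a compensator with density $\gamma_k\langle v,A_tv\rangle/(k-t)$. By [30], the $L^p$ norm of a terminal compensator is at most $p$ times that of the terminal value. Integrate the last display over $[k-1,k-1/n]$, and use $\|\Sigma\|\le1$ on the rest of each pass. The claim follows with $\Xi=K+\sum_k\int_{k-1}^{k-1/n}\beta_t\,dt/(k-t)$. ∎

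By (12), Lemma 2 and time reversal, for fixed $s$, $\|u\|\le1$ and $\eta$,
$$Q(J(\cdot,s)u)+Q(J(s,\cdot)^\top u)\prec1,\qquad\int\big(\|J[\xi,\eta]\|^2+\|J[\eta,\xi]\|^2\big)d\nu(\xi)\prec1.\tag{18}$$

## D Proofs for the response

Put $\delta=\kappa/n\in[1/n,1]$. Let $\mathbb E_{k,t}$ denote the average over a fresh mark conditioned on $\tau_k=t$, with $X$ fixed. Define the loop weight
$$\Lambda(\xi)=\int\|J[\xi,\eta]\|^2\,\|J[\eta,\xi]\|^2\,d\nu(\eta).$$

**Lemma 3.** $\mathbb E_{k,t}\Lambda\prec\delta$.

*Proof.* Let $\eta$ have feature $\varphi'$ and times $\tau'$. It suffices to treat each of the $K^4$ terms
$$\langle\varphi,J(\tau_i,\tau'_j)\varphi'\rangle^2\,\langle\varphi',J(\tau'_{j'},\tau_{i'})\varphi\rangle^2 .$$
By (2) and Cauchy–Schwarz, $\mathbb E\langle u,\varphi\rangle^2\langle v,\varphi\rangle^2\le\kappa\|u\|_n^2\|v\|_n^2$.

*Case $j\ne j'$.* Fix $\xi$. Average over $\varphi'$, and then over the independent times $\tau'_j,\tau'_{j'}$. By (18), the $\nu$-integral is at most
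$$\delta\,Q(J(\tau_i,\cdot)^\top\varphi)\,Q(J(\cdot,\tau_{i'})\varphi)\prec\delta .$$

*Case $j=j'$.* By causality the term vanishes unless $\tau_i>\tau_j'>\tau_{i'}$. So $i\neq i'$, and one of them differs from $k$. Suppose $i'\ne k$; the other case is its time reversal. Fix $\eta$ and $\tau_i$, and average over $\varphi$ and $\tau_{i'}$. The result is at most $\delta Q_\eta h_\eta$, where
$$Q_\eta=Q(J(\tau'_j,\cdot)^\top\varphi')\prec1,\qquad h_\eta=\|J(\tau_i,\tau'_j)\varphi'\|_n^2\le2 .$$
With an independent feature $\varphi''$, we have $\int h_\eta\,d\nu\le1+\mathbb E_{\varphi''}Q(J(\tau_i,\cdot)^\top\varphi'')\prec1$. Hölder's inequality gives $\int Q_\eta h_\eta\,d\nu\prec n^{1/p}$ for every $p$. Hence this integral is $\prec1$. ∎

Put $\hat J=\mathbb EJ$, $\hat U=\hat J[\xi,\xi]$, $\hat T=(I+\hat U)^{-1}$ and $\hat N=2I+\hat U+\hat U^\top$. Then $\hat N\succeq I$.

**Lemma 4.** $\mathbb E_{k,t}\|T-\hat T\|^2\prec\delta$.

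*Proof.* Since $\|T-\hat T\|\le4\|U-\hat U\|$, it suffices to bound $f=(\mathbb E_{k,t}\|U-\hat U\|_F^2)^{1/2}$. Put $f_\eta^2=\mathbb E_{k,t}\|D_\eta U\|_F^2$, so that $|D_\eta f|\le f_\eta$.

By (13) and Lemma 3, $\int f_\eta^2\,d\nu\prec\delta$. The Poincaré inequality, applied to each entry of $U$, gives $\mathbb Ef^2\prec\delta$.

A nonzero entry $(i,i')$ of $D_\eta U$ has $i\ne i'$. It is at most twice the product of the norms of row $i$ of $J[\xi,\eta]$ and column $i'$ of $J[\eta,\xi]$. Both norms are at most $\sqrt K$. One has an index different from $k$, and its $\mathbb E_{k,t}$-mean square is $\prec1/n$ by (18). So $f_\eta^2\prec1/n$. Now (16), with $p$ arbitrarily large, gives $f\prec\sqrt\delta$. ∎

**Lemma 5.** $\mathbb E_{k,t}\|T-\bar T\|^2\prec\sqrt\delta$.

*Proof. Step 1: equations for $\hat J$.* Telescoping the product from either end gives
$$J=\Theta-\sum_{\xi\in X}\Theta[\cdot,\xi]J[\xi,\cdot]=\Theta-\sum_{\xi\in X}J[\cdot,\xi]\Theta[\xi,\cdot].$$
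By (13) and the Mecke formula,
$$\hat J=\Theta-\int\Theta[\cdot,\xi]\,\mathbb E\big[TJ[\xi,\cdot]\big]d\nu=\Theta-\int\mathbb E\big[J[\cdot,\xi]T\big]\Theta[\xi,\cdot]\,d\nu.\tag{19}$$
The first identity and (11) give
$$\Delta(\eta):=\hat U(\eta)-R[\eta,\eta]=\int R[\eta,\xi]\,\mathbb E\big[(\bar T-T)(\xi)J[\xi,\eta]\big]d\nu(\xi).\tag{20}$$

Put $F(\xi,\eta)=\mathbb E[(T-\hat T)(\xi)J[\xi,\eta]]$ and $F'(\xi,\eta)=\mathbb E[J[\xi,\eta](T-\hat T)(\eta)]$. Cauchy–Schwarz, Lemma 4 and (18) give
$$\iint\big(\|F\|^2+\|F'\|^2\big)d\nu\,d\nu\prec n\delta .$$

By the second identity in (19), the path $s\mapsto\hat J[\xi,s]^\top c$ solves the reversed linear equation with field $\hat T^\top$. Its forcing consists of atoms at the visits of $\xi$ and an atomless term from $F'$. So (8) gives
$$\int\hat J[\xi,\eta](\hat T+\hat T^\top)(\eta)\hat J[\xi,\eta]^\top d\nu(\eta)\preceq\hat N(\xi)+\chi(\xi)I,\tag{21}$$
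where $\chi(\xi)=2\int\|\hat J[\xi,\eta]\|\,\|F'(\xi,\eta)\|\,d\nu(\eta)$. By (18), $\int\chi\,d\nu\prec n\sqrt\delta$.

*Step 2: contraction.* Put $\Psi=\bar N^{1/2}(\bar T-\hat T)\hat N^{1/2}$. Since $\bar T-\hat T=\bar T\Delta\hat T$, equation (20) becomes
$$\Psi(\eta)=\int P(\eta,\xi)\Psi(\xi)P'(\xi,\eta)\,d\nu(\xi)+\Psi_0(\eta),$$
$$P=(\bar N^{1/2}\bar T)(\eta)\,R[\eta,\xi]\,\bar N(\xi)^{-1/2},\qquad P'=\hat N(\xi)^{-1/2}\hat J[\xi,\eta]\,(\hat T\hat N^{1/2})(\eta).$$
The remainder satisfies
$$\int\|\Psi_0\|_*\,d\nu\lesssim\iint\|R[\eta,\xi]\|\,\|F(\xi,\eta)\|\,d\nu\,d\nu\prec n\sqrt\delta .$$
By (6), (7) and (21),
$$\int P^\top P\,d\nu(\eta)\preceq(1-g)I,\qquad\int P'P'^\top d\nu(\eta)\preceq(1+\chi(\xi))I .$$
Expand $\Psi(\xi)$ in its singular vectors and apply Cauchy–Schwarz in $\eta$ to each rank-one term. This gives
$$\int\|\Psi\|_*\,d\nu\le\sqrt{1-g}\int(1+\chi)\|\Psi\|_*\,d\nu+\int\|\Psi_0\|_*\,d\nu .$$
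Since $\|\Psi\|_*\lesssim1$ and $1/g\lesssim1$, we get $\int\|\Psi\|_*\,d\nu\prec n\sqrt\delta$. Put $h(\xi)^2=\mathbb E\|T-\bar T\|^2$. Using Lemma 4 and $\|\bar T-\hat T\|\le\min(4,\|\Psi\|_*)$, we conclude that $\int h^2d\nu\prec n\sqrt\delta$.

*Step 3: conditioning on one time.* Only entries of $\Delta$ with $i\neq i'$ can be nonzero. Let $A(\eta,\xi)$ be the norm of row $i$ of $R[\eta,\xi]$. Let $A'(\eta,\xi)$ be the root mean square norm of column $i'$ of $J[\xi,\eta]$. By (20),
$$|\Delta_{ii'}(\eta)|\le\int A\,h\,A'\,d\nu(\xi).$$
By (9) and (18), both $A^2$ and $A'^2$ have $\nu$-integral $\prec1$ in either variable. One of them has an index different from $k$, so its $\mathbb E_{k,t}$-average over $\eta$ is $\prec1/n$. Attach $h$ to that factor in Cauchy–Schwarz. Then
$$\mathbb E_{k,t}\|\Delta\|^2\prec\frac1n\int h^2d\nu\prec\sqrt\delta .$$
The claim follows from $\|\bar T-\hat T\|\le4\|\Delta\|$ and Lemma 4. ∎

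## E Proofs for bias and variance

**Lemma 6.** We have $\mathbb EQ(\theta)\prec n$, $\mathbb E\int\|e\|^2d\nu\prec n$, and
$$\mathbb E\int Y\|e\|^2d\nu\prec n\omega^2,\qquad\text{where }Y=\|T-\bar T\|^2+\Lambda^{1/2}.$$

*Proof.* By (12), $B(\theta)\le2K\sum_{\xi\in X}y^2$, so $\|B(\theta)\|_2\lesssim n$. Lemma 2 gives the first two claims. Since $\|T-\bar T\|\le4$, Lemmas 3 and 5 give $\mathbb E_{k,t}(Y+Y^2)\prec\sqrt\delta$. By Cauchy–Schwarz and (2),
$$\mathbb E_{k,t}[Ye_k^2]\le2(\mathbb E_{k,t}Y^2)^{1/2}\big(1+\sqrt\kappa\,\|\theta(t)\|_n^2\big).$$
Apply (17) with $H=\|\theta(t)\|_n^2$, integrate against $n\,dt$, and sum over $k$. The result is $\prec n\sqrt\kappa\,\delta^{1/4}=n(\kappa^3/n)^{1/4}$.

Under Assumption 2,
$$\theta(t)-\theta^*=-J(t,0)\theta^*+\sum_{\xi\in X}z(\xi)\sum_l\sqrt{\gamma_l}\,J(t,\tau_l)a_l .$$
For $\|u\|\le1$, the time reversal of (12) gives $\sum_{\xi\in X}\sum_l\langle u,J(t,\tau_l)a_l\rangle^2\le1$. So, given all inputs and visit times, the conditional mean of $\|e\|^2$ is $\lesssim1$. Since $Y$ does not depend on the labels, the bound improves to $n\sqrt\delta$. ∎

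**Proof of Theorem 1.**

*Step 1: the mean.* The path $\theta$ is the sum of its updates. The residuals of $\xi\in X$ are $r(\xi)$, computed from $X\setminus\xi$. So (11), with $h=0$, and (4) give
$$\zeta:=\theta-\mu=M+\int R[\cdot,\xi](T-\bar T)e\,d\nu,\qquad M=\mathcal I\big(R[\cdot,\xi]r(\xi)\big).$$
By (10) and Lemma 6,
$$\mathbb E|||\zeta-M|||^2\prec\omega^2,\qquad|||\mu|||\lesssim1,\qquad\mathbb E|||\zeta|||^2\prec1.\tag{22}$$
Since $\mathbb EM=0$, it follows that $|||\mathbb E\zeta|||\prec\omega$.

*Step 2: the second moment.* Let $q$ be a symmetric bilinear form on paths, with norm $\|q\|\le1$ relative to $|||\cdot|||$. Define the $K\times K$ matrix $\Omega$ by
$$c^\top\Omega(\xi,\eta)c'=n\,q(R[\cdot,\xi]c,R[\cdot,\eta]c').$$
By (9), $\|\Omega\|\lesssim1$. By (9), (10) and duality in $L^2(\nu)$, also $\int\|\Omega(\xi,\eta)\|^2d\nu(\eta)\lesssim1$.

Apply (15) to $M$. By (14), symmetry, Cauchy–Schwarz in $\eta$ and Lemma 6, the double integral is in absolute value
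$$\lesssim\frac1n\mathbb E\iint\|\Omega(\xi,\eta)\|\,\|J[\xi,\eta]\|\,\|J[\eta,\xi]\|\,\|e(\xi)\|^2d\nu\,d\nu\lesssim\frac1n\mathbb E\int\Lambda^{1/2}\|e\|^2d\nu\prec\omega^2 .$$
In the single integral, replacing $r=Te$ by $\bar Te$ costs $\prec\omega$, again by Lemma 6.

Now substitute $e=\bar e-\zeta[\xi]$, and define
$$s(q)=\int q(R[\cdot,\xi]\bar T\bar e)\,d\nu,\qquad(\mathcal Lq)(v)=\int q(R[\cdot,\xi]\bar Tv[\xi])\,d\nu .$$
The mixed term is linear in $\zeta$, and $\int\|\bar e\|^2d\nu\lesssim n$. Its expectation is therefore $\lesssim|||\mathbb E\zeta|||\prec\omega$. With (22) and homogeneity, we obtain for every bounded $q$
$$\big|\mathbb Eq(\zeta)-s(q)-\mathbb E(\mathcal Lq)(\zeta)\big|\prec\omega\|q\|.\tag{23}$$

*Step 3: stability.* Let $\mathfrak a(q)$ be the least constant such that $n|q(R[\cdot,\xi]c)|\le\mathfrak a(q)\,c^\top\bar N(\xi)c$ for all $\xi$ and $c$. By (9), $\mathfrak a(q)\lesssim\|q\|$. By (7),
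$$n|(\mathcal Lq)(v)|\le\mathfrak a(q)\int v[\xi]^\top(\bar T+\bar T^\top)v[\xi]\,d\nu .$$
Hence $\|\mathcal Lq\|\le4\mathfrak a(q)$, and (6) gives $\mathfrak a(\mathcal Lq)\le(1-g)\mathfrak a(q)$. It follows that $\sum_j\|\mathcal L^jq\|\lesssim\|q\|$. Summing (23) over the forms $\mathcal L^jq$ gives
$$\Big|\mathbb Eq(\zeta)-\sum_{j\ge0}s(\mathcal L^jq)\Big|\prec\omega\|q\| .$$

This series is the Neumann series of (5), tested against $q$. For $q(v)=\|\int\lambda v\,dt\|_\Sigma^2$ it equals $\operatorname{Tr}(\Sigma\bar V)$. For $q(v)=\int_{k-1}^k\|v\|_\Sigma^2\,dt$ it equals $\int_{k-1}^k\operatorname{Tr}(\Sigma V(t,t))\,dt$. Both forms have norm at most $1$.

Expand the quadratic $\mathcal E$ around $\bar\mu$ or $\mu(t)$. The expected linear term is $\lesssim|||\mathbb E\zeta|||\prec\omega$. This proves all three claims for the Poisson sample, with time averages.

*Step 4: exactly $n$ samples.* Take i.i.d. marks $\xi_1,\xi_2,\dots$ and an independent $N\sim\mathrm{Poisson}(n)$, and let $X$ consist of the first $N$ marks. A superscript $(j)$ refers to the system formed by the first $j$ marks.

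By (12), the sum of squared training residuals is at most four times the sum of squared labels. Exchangeability then gives
$$\mathbb E\|e^{(j)}(\xi_{j+1})\|^2\le(K+1)^2\,\mathbb E\|r^{(j)}(\xi_{j+1})\|^2\le4K(K+1)^2 .$$

The difference $v=\theta^{(n\vee N)}-\theta^{(n\wedge N)}$ is a run in the larger system. Its labels are $0$ on the common marks and $e^{(n\wedge N)}$ on the others. So (12) gives $\mathbb EB(v)\lesssim\mathbb E|N-n|\le\sqrt n$. Crudely, $\|B(v)\|_2\lesssim n^2$. Lemma 2 and (17) now give
$$\mathbb E|||v|||^2\prec n^{-1/2}\le\omega^2 .$$
The estimates therefore transfer to $\theta^{(n)}$.

Within a pass, the $n+1$ holding times are independent of the iterates. They have mean $1/(n+1)$ and covariance matrix at most $I/((n+1)(n+2))$. So the expected time-averaged risk of a pass equals the expected mean risk of its iterates. Moreover,
$$\mathbb E\Big\|\bar\theta-\int\lambda\theta^{(n)}dt\Big\|_\Sigma^2\le\frac{\mathbb E|||\theta^{(n)}|||^2}{n+2}\prec\frac1n .$$
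This completes the proof. ∎

## F Proof of Theorem 2

Here $\kappa\le3/\varrho_0^2$. Also $n\mathbb E[f(\varrho,\tau)\varphi\varphi^\top]=\alpha\,\mathbb E[\varrho f]\,I$ for bounded $f$, so the iterations in Appendix B preserve scalar kernels. This reduction uses only $\|u\|=1$ and $\mathbb Euu^\top=I/m$.

**(i)** Fix $K$ and $\alpha$, and let $n\to\infty$. Let $\Phi$ be the $n\times m$ feature matrix. Write $\Phi=DG/\sqrt m$, with $G$ standard Gaussian and $D$ diagonal. With probability tending to one, $\|D\|$, $\|D^{-1}\|$ and $\|\Phi\|$ are bounded by constants.

The same holds for the strictly lower triangular part $\Gamma_k$ of $\Phi\Phi^\top$, with rows listed in the order of pass $k$. Indeed, for unit $c,c'$, the Hanson–Wright inequality gives
$$\mathbb P\Big(\Big|\frac1m\sum_{j<i}c_ic'_j\langle G_i,G_j\rangle\Big|>t\Big)\le2e^{-c_0m\min(t,t^2)},$$
and we take a net over $c,c'$. The exceptional event is negligible, because $\|\bar\theta\|_\Sigma^2\le K\alpha$ by (12).

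For any run, the predictions $\langle a,v(\tau)\rangle$ in pass $k$ form the vector $\sqrt\gamma\,\Phi v_{k,0}+\gamma\Gamma_kr$, where $r$ holds the residuals of that pass. Also $\|v_{k,j}-v_{k,0}\|\le\|\Phi\|\|r\|$. So (12) gives
$$\sum_k\max_j\|\Phi v_{k,j}\|^2\le C\Big(\|v_0\|^2+\sum\beta^2\Big).\tag{24}$$

Write $\bar\theta=H\mathbf y$, where $\mathbf y$ is the label vector. The range of $H$ lies in the row space of $\Phi$. By (12) and (24), $\|H\|^2\le K$ and $\|\Phi H\|\le C$. If $\mathbf y=\Phi v$, then $\theta-v$ is a run with zero labels, so (24) also gives $\|\Phi(H\Phi-I)\|^2\le C/K$.

Let $v_j$ be a right singular vector of $\Phi$ with singular value $s_j>0$. The first two bounds give
$$\|H^\top v_j\|^2\le\min(K,C/s_j^2).$$
If $s_j^2\ge4C/K$, the third gives $\langle v_j,H\Phi v_j\rangle\ge1/2$, and hence $\|H^\top v_j\|^2\ge1/(4s_j^2)$.

Averaged over the labels, the excess risk is $(\mathbb E\varrho/m)\sum_j\|H^\top v_j\|^2$. The $s_j$ are within constant factors of the singular values of $G/\sqrt m$. By the Marchenko–Pastur law, the nonzero ones have a bounded limiting density on $[a,1+\sqrt\alpha]$, where $a=|1-\sqrt\alpha|$. This density is bounded below on $[2a,3/2]$. Integrating the upper and lower bounds proves (i).

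**(ii)** Take the uniform law on $[1/2,1]$ and its $K$-point Gauss quadrature. Their moments agree up to order $2K-1$, and their moments of order $2K$ differ by some $\epsilon\ne0$. So the moments of $\varphi$ agree up to order $4K-1$.

The entry $\bar T_{kl}$ is a polynomial in $\varrho$ of degree at most $k-l$. Thus (3) involves moments of order at most $K$, and both laws give the same $R$. For small $\gamma$, we have $R(t,s)\ge1/2$ whenever $t>s$. Equation (5) reads
$$V(t,s)=\alpha\gamma^2\,\mathbb E\Big[\varrho\sum_{k,l,k',l'}R(t,\tau_k)R(s,\tau_l)\,\bar T_{kk'}\bar T_{ll'}\big(1+\varrho V(\tau_{k'},\tau_{l'})\big)\Big].$$
The term $(k,l)$ has degree at most $k+l$ in $\varrho$. On $\{\min(t,s)\le K-1\}$, the equation is closed and involves only degrees below $2K$. So the two solutions agree there.

For $t,s>K-1$, their difference $V'$ satisfies
$$V'(t,s)=\alpha\gamma^2\,\mathbb E\Big[R(t,\tau_K)R(s,\tau_K)\Big((\mathbb E\varrho^2)V'(\tau_K,\tau_K)+\epsilon\,\gamma^{2K-2}V(\tau_1,\tau_1)\prod_{k=2}^KR(\tau_k,\tau_{k-1})^2\Big)\Big].$$
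The kernel is nonnegative and $V(\tau_1,\tau_1)>0$. By the Neumann series, $V'$ is nonzero with the sign of $\epsilon$ throughout $(K-1,K]^2$. So the two values of $\mathcal V_K(\alpha)$ differ.

**(iii)** Let $\varphi$ be a uniform standard basis vector of $\mathbb R^n$, let $y$ be an independent uniform sign, and let $\gamma=1$. Then $\kappa=n/4$. The equations coincide with the spherical ones for $\varrho=1$. By (i), they predict an excess risk $\mathcal V_K(1)\ge2$ for a large fixed $K$. But every coordinate of every iterate lies in $\{0,\pm1\}$, so the true excess risk is at most $1$. ∎
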